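# Noise-Optimal Passive-Aggressive Framework for Online Tracking with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The Passive-Aggressive (PA) method updates a regression model only when the residual exceeds a threshold. The right threshold depends on the shape of the noise and on the speed of the target, and neither is known. We give a one-pass framework that adapts to both, exploits convex side information, and uses memory nearly linear in the dimension. At every round, its error matches the best trade-off between recent drift and the Hellinger modulus of the actual noise law. The admissible laws include all log-concave distributions and standard heavy-tailed ones. For horizon $T$, path length $V$, diameter $R$ and effective dimension $d$, this yields the minimax dynamic regret for each individual noise law:
$$\sup_{0<r\le R}\min\{Tr^2,\ dVr/H^2(r)\},$$
where $H(r)$ is the Hellinger distance between the noise and its shift by $r$. The upper and lower bounds match up to constants when $d\ge\log T$. For uniform or exponential noise, the familiar rate $T^{1/3}(dV)^{2/3}$ drops to $dV$.

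## 1 Introduction

The PA algorithm (Crammer et al., 2006) is a standard tool for regression on data streams. Shi, Ying and Palomar (2024) added a proximal step for side information and a rule for tuning the threshold online. Their analysis concerns a surrogate loss along the algorithm's own trajectory. It leaves open how small the tracking error can be, and which thresholds attain it.

Two lines of work address parts of this question. The first studies moving targets. For squared and exp-concave losses, the optimal dynamic regret scales as $T^{1/3}V^{2/3}$, even for adversarial data (Baby and Wang, 2019, 2021; Li et al., 2026). For stochastic data, the look-back window can be selected adaptively (Mazzetto and Upfal, 2023; Huang and Wang, 2023). These guarantees use the size of the noise but not its shape.

The second studies a fixed target, where the shape can change the rate polynomially (Yi and Neykov, 2024; Kao et al., 2024). Compton and Valiant (2025) and Wang and Gao (2026) adapt to the Hellinger modulus of unknown symmetric log-concave noise in location estimation. Compton and Schramm (2026) do so in regression, using a data-dependent $L_q$ loss. These estimators work on a stored, stationary sample.

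We propose a Cascaded PA framework with Side information (CPAS) that handles both aspects together. The main difficulty is that residuals mix noise, drift and estimation error, so good thresholds and good weights each require the other. Our contributions are as follows:

- **Tracking bound:** At all rounds simultaneously, CPAS attains the error of the best look-back window, at the rate specific to the unknown noise law. The noise need not be symmetric or have any moments.
- **Efficient algorithm:** CPAS reads each observation once and keeps $O(\log T)$ weight vectors. Side information replaces the ambient dimension by an effective one.
- **Regret bound:** We determine the minimax dynamic regret for each noise law. The lower bound holds even for learners that know the law and have unlimited memory. To our knowledge, no such characterization was known, even in one dimension.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\Pi$ is Euclidean projection, and $\mathbf g$ is a standard Gaussian vector. The constants $c,C>0$ may change between lines and depend only on the parameters $K,L$ below, and on $\beta$ in Theorem 3. We write $a\asymp b$ if $cb\le a\le Cb$.

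## 2 Preliminaries

### 2.1 Online Tracking

Let $\mathcal W\subset\mathbb R^N$ be compact and convex, with diameter $R>0$. At round $t\le T$ the learner chooses $\mathbf w_t$. It then observes a convex side function $h_t:\mathbb R^N\to\mathbb R$ and a pair $(\mathbf x_t,y_t)$ with
$$y_t=\mathbf x_t^{\mathsf T}\mathbf u_t+\xi_t .$$
The targets $\mathbf u_t\in\mathcal W$ and the functions $h_t$ are fixed in advance. We study
$$\mathrm{Reg}_T=\sum_{t=1}^T\|\mathbf w_t-\mathbf u_t\|^2 .$$
Under Assumption 1 below, and for centered noise of finite variance, $\mathbb E\,\mathrm{Reg}_T$ is within a factor $K^2$ of the expected squared-loss regret against $(\mathbf u_t)$.

### 2.2 Passive-Aggressive Method

For a unit instance with residual $z=y-\mathbf x^{\mathsf T}\mathbf w$, the PA-I update with threshold $\varepsilon$ and cap $a$ is
$$\widehat{\mathbf w}=\mathbf w+\operatorname{sign}(z)\min\{a,(|z|-\varepsilon)_+\}\,\mathbf x .$$
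The PAS framework of Shi et al. (2024) follows a PA update by $\operatorname{prox}_{\lambda\varphi_t}(\widehat{\mathbf w})$, where $\varphi_t$ equals $h_t$ on $\mathcal W$ and $+\infty$ elsewhere.

### 2.3 Hellinger Modulus

Let the noise have density $f$, distribution function $F$ and interquartile range $\sigma$. Define
$$H^2(r)=\tfrac12\int\big(\sqrt{f(z)}-\sqrt{f(z-r)}\big)^2dz,\qquad \omega(p)=\inf\{r>0:H^2(r)\ge\min(p,\tfrac14)\}.$$
Thus $\omega(1/n)$ is the order of the smallest shift detectable from $n$ observations (Donoho and Liu, 1991). It is of order $n^{-1/2}$ for Gaussian noise and $n^{-1}$ for uniform noise.

## 3 Proposed Method

We first describe one block of updates, then connect blocks across time scales. We use three assumptions.

**Assumption 1.** *The instances $\mathbf x_t$ are independent and centered. For every unit vector $\mathbf v$, $\mathbb E(\mathbf x_t^{\mathsf T}\mathbf v)^2\ge1$ and $\mathbb E\exp((\mathbf x_t^{\mathsf T}\mathbf v)^2/K^2)\le2$.*

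For symmetric noise, centering can be arranged by multiplying each pair $(\mathbf x_t,y_t)$ by a random sign.

**Assumption 2.** *The $\xi_t$ are i.i.d. and independent of the instances. The density $f$ is positive on $\{0<F<1\}$. The function $s=F(1-F)/f$, extended by zero outside this interval, is $L$-Lipschitz, where $L\ge1$.*

This is a form of the condition $\sup F(1-F)|f'|/f^2<\infty$ of Csörgő and Révész (1978). It covers the Student, Cauchy, Pareto, Beta and Gamma laws. Every log-concave law satisfies it with $L=1$ (Appendix A.1).

**Assumption 3.** *For some $d\ge1$ and all $t$, $\mathbb E\operatorname{dist}(\mathbf g,\partial\varphi_t(\mathbf u_t))\le\sqrt d$.*

This is the usual effective dimension of a convex penalty (Chandrasekaran et al., 2012; Oymak and Hassibi, 2016). If $h_t=0$, then $d=N$ is always valid. Section 4 gives smaller values.

The algorithm is given $K,L,d,T$ and a confidence level $\delta\in(0,1)$. Put
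$$D=\lceil d+\log(2T/\delta)\rceil,\qquad k=\lceil C\log(2T/\delta)\rceil,\qquad p_j=128^{-j}p_0 .$$
The constants $\eta,A$ and the integers $1/p_0,\ell,M$ depend only on $K,L$ and are chosen in Appendix A.

### 3.1 Multi-Threshold PAS

A block of level $J$ uses thresholds
$$\varepsilon_J^-<\dots<\varepsilon_0^-<\varepsilon_0^+<\dots<\varepsilon_J^+, \tag{1}$$
where $\varepsilon_j^\pm$ estimate the upper and lower $p_j$-quantiles of the residual. They define the bins $B_0=[\varepsilon_0^-,\varepsilon_0^+]$, $B_j=[\varepsilon_{j-1}^+,\varepsilon_j^+]$ and $B_{-j}=[\varepsilon_j^-,\varepsilon_{j-1}^-]$. Let $a_j$ be the length of $B_j$. Each outer bin contributes a one-sided PA-I response:
$$\tau_j(z)=\min\{a_j,(z-\varepsilon_{j-1}^+)_+\},\qquad \tau_{-j}(z)=-\min\{a_{-j},(\varepsilon_{j-1}^--z)_+\}.$$
The central response $\tau_0(z)$ is $\Pi_{B_0}(z)$ minus the midpoint of $B_0$. We set
$$\hat I=\sum_{|j|\le J}\frac{p_{|j|}}{a_j^2},\qquad \psi=\frac1{\hat I}\sum_{|j|\le J}\frac{\tau_j}{a_j^2},\qquad \hat r=\sqrt{p_J/\hat I}.$$
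A narrow bin signals a sharp feature of the noise and receives a large weight.

Setting a threshold by a quantile goes back to $\nu$-support vector regression (Schölkopf et al., 2000). Combining several quantiles is the idea behind composite quantile regression (Zou and Yuan, 2008).

**Algorithm 1** (block of level $J$, started at $\mathbf w\in\mathcal W$)

1. For $j=0,\dots,J$, read $k/p_j$ new rounds and let $\varepsilon_j^+$ be the $k$-th largest residual at $\mathbf w$. Read $k/p_j$ more and let $\varepsilon_j^-$ be the $k$-th smallest.
2. If (1) fails, idle for the rest of the block and return the ball with center $\mathbf w$ and radius $R$.
3. Set $\lambda=A\hat r/\sqrt{MD}$. Repeat $\ell$ times, or once if $J=0$: read $n=MD/p_J$ new rounds, the last being round $t$, and update
$$\mathbf w\leftarrow\operatorname{prox}_{\lambda\varphi_t}\Big(\mathbf w+\frac\eta n\sum_i\psi(y_i-\mathbf x_i^{\mathsf T}\mathbf w)\,\mathbf x_i\Big).$$
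4. Return the ball with center $\mathbf w$ and radius $\hat r$.

The block lasts $b_J\asymp D/p_J$ rounds.

### 3.2 Cascaded PAS

Each level supplies the accuracy that the next level needs to see further into the tails of the noise. Higher levels are more precise, but may be out of date.

**Algorithm 2** (CPAS)

1. Use level 0 and all levels $J$ with $b_J\le T$. Initialize each with a ball $\mathcal B_J$ of radius $R$ centered in $\mathcal W$.
2. Run consecutive blocks at all levels in parallel, on the same stream. A block of level $J$ starts at the current center of $\mathcal B_{\max(J-1,0)}$, and its output replaces $\mathcal B_J$.
3. To form $\mathbf w_t$, take the center of the highest-level ball. Project it onto the balls in decreasing order of level, and finally onto $\mathcal W$.

Step 3 is a passive-aggressive form of the method of Lepski (1990): a long-window estimate is moved only when a more recent ball excludes it.

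### 3.3 Computational Cost

Each level stores $O(1)$ vectors, its thresholds and $k$ order statistics. Memory and time per round are therefore $O((N+\log(T/\delta))\log T)$. In addition, the whole run uses $O(1+T/D)$ proximal steps and projections onto $\mathcal W$.

### 3.4 Regret Analysis

Let $\Delta_t(m)$ be the diameter of $\{\mathbf u_{t-m},\dots,\mathbf u_t\}$.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, CPAS satisfies, for all $1\le m<t\le T$,*
$$\|\mathbf w_t-\mathbf u_t\|\le C\Big[\Delta_t(m)+\omega(D/m)+Re^{-cm/D}\Big].$$

Now let $V\ge R$ bound the path length $\sum_{t<T}\|\mathbf u_{t+1}-\mathbf u_t\|$. The algorithm does not know $V$. Define
$$\mathfrak M(d)=\sup_{0<r\le R}\min\Big\{Tr^2,\ \frac{dVr}{H^2(r)}\Big\}.$$

**Theorem 2.** *On the event of Theorem 1, $\mathrm{Reg}_T\le C\,\mathfrak M(D)$. With $\delta=1/(2T)$, the same bound holds in expectation.*

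Call $\mathcal U\subset\mathcal W$ *$\beta$-rich* if, for every $r\in(0,R]$, it contains at least $e^{\beta d}$ points whose mutual distances lie in $[\beta r,r]$, where $\beta>0$.

**Theorem 3.** *Fix any instance and noise laws satisfying Assumptions 1 and 2, a side function $h_t=h$, and a $\beta$-rich set $\mathcal U$. The following hold for every learner, including one that knows these objects and $V$.*

*(a) For all $1\le m<t\le T$, there is a path in $\mathcal U$ with $\Delta_t(m)=0$ on which $\|\mathbf w_t-\mathbf u_t\|\ge c\min\{R,\omega(d/m)\}$ with probability at least $1/4$.*

*(b) If $R\le\sigma$, there is a path in $\mathcal U$ of length at most $V$ on which $\mathbb E\,\mathrm{Reg}_T\ge c\,\mathfrak M(d)$. If $\mathcal U=\mathcal W$ is a ball and $d=N$, this holds for every $R$.*

The proofs are in Appendices A–C. Since $\mathfrak M(D)\le(D/d)\,\mathfrak M(d)$, the regret bounds match up to a constant when $d\ge\log T$, and up to a factor $O(\log T)$ for all $d$.

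## 4 Examples

### 4.1 Noise Laws

Take $R=\sigma=1$ and $dV\le T$. Evaluating $\mathfrak M$ gives the following rates.

| Noise | $H^2(r)$ | $\mathfrak M(d)$ |
|---|---|---|
| Gaussian, Laplace, Student, Cauchy | $r^2$ | $T^{1/3}(dV)^{2/3}$ |
| Beta$(\alpha,\alpha)$, $1<\alpha<2$ | $r^\alpha$ | $T^{\frac{\alpha-1}{\alpha+1}}(dV)^{\frac2{\alpha+1}}$ |
| Uniform, exponential | $r$ | $dV$ |

Filters that are affine in the labels, such as LMS, recursive least squares and the Kalman filter with preset tuning, cannot obtain these gains. Their risk depends on the noise only through its mean and variance. The Gaussian lower bound therefore applies to them even when the noise is uniform.

### 4.2 Side Information

Suppose the targets are $q$-sparse, with supports that may change. Let $\tau^2=2\log(eN/q)$. Take either $h_t=\tau\|\cdot\|_1$, or $h_t=0$ with $\mathcal W$ the probability simplex used in index tracking.

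In both cases $\partial\varphi_t(\mathbf u_t)$ contains $\tau\,\partial\|\cdot\|_1(\mathbf u_t)$. The expected squared distance in Assumption 3 is then at most $q(1+\tau^2)+Ne^{-\tau^2/2}$, so $d=4q\log(eN/q)$ is valid.

Standard packings show that the $q$-sparse vectors in a ball centered at the origin are $\beta$-rich for this $d$ and an absolute $\beta$. The same holds for the full ball with $d=N$.

## 5 Conclusions

Thresholds learned from the stream allow a PA-type method to track a moving target as accurately, up to constants, as any method that knows the noise law. The result assumes stochastic, well-conditioned instances and a known bound on the effective dimension. It treats side information as a description of the target, rather than as a second objective. The constants are not optimized, and a gap of at most $O(\log T)$ remains when $d<\log T$.

## References

Baby, D. and Wang, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. *NeurIPS*.

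Baby, D. and Wang, Y.-X. (2021). Optimal dynamic regret in exp-concave online learning. *COLT*.

Chandrasekaran, V., Recht, B., Parrilo, P., and Willsky, A. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., and Singer, Y. (2006). Online passive-aggressive algorithms. *JMLR*, 7.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.*, 6.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, 19.

Huang, C. and Wang, K. (2023). A stability principle for learning under non-stationarity. arXiv preprint.

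Kao, Y.-C., Xu, M., and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss. *COLT*.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35.

Li, Y., Wu, W., Zhang, H., et al. (2026). Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 16.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22.

Schölkopf, B., Smola, A., Williamson, R., and Bartlett, P. (2000). New support vector algorithms. *Neural Comput.*, 12.

Shi, R., Ying, J., and Palomar, D. P. (2024). Adaptive passive-aggressive framework for online regression with side information. *NeurIPS*.

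Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yi, Y. and Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 30.

# Appendix

We use two published inequalities. Each holds with probability at least $1-2e^{-x}$.

- **(I)** (Pinelis, 1994.) If $\mathbf Z_i$ are independent centered vectors with $\|\mathbf Z_i\|\le b$ and $\sum\mathbb E\|\mathbf Z_i\|^2\le v$, then $\|\sum\mathbf Z_i\|\le C(\sqrt{vx}+bx)$.
- **(II)** (Talagrand's comparison; Vershynin, 2018, Theorems 8.5.5 and 8.6.1.) Suppose $\mathbf Z$ is $\nu$-sub-Gaussian, meaning $\|\mathbf Z^{\mathsf T}\mathbf v\|_{\psi_2}\le\nu\|\mathbf v\|$ for all $\mathbf v$. If $\mathcal T$ is a subset of the unit ball containing $\mathbf 0$, then $\sup_{\mathcal T}\mathbf Z^{\mathsf T}\mathbf v\le C\nu(\mathbb E\sup_{\mathcal T}\mathbf g^{\mathsf T}\mathbf v+\sqrt x)$.

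## A Proof of Theorem 1

For $0<p\le1/4$, define
$$I(p)=\mathbb E\big[s(\xi)^{-2}\mathbf 1\{p\le F(\xi)\le1-p\}\big],\qquad\rho(p)=\sqrt{p/I(p)},\qquad\rho_J=\rho(p_J).$$

**Proposition 4.** *The function $\rho$ is nondecreasing, $\rho(1/4)\asymp\sigma$, and $c\rho(p)\le\rho(p/2)\le\rho(p)/\sqrt2$.*

Each threshold and each update will have a failure event of probability at most $\delta/T^2$, conditionally on the past. There are at most $T^2$ such events. The next two propositions hold when none occurs, and their constants do not depend on $M$ or $\ell$.

Consider a block of level $J$, and let $\Delta$ be the diameter of its targets. Call $\mathbf w$ *close* if it is within $\kappa\rho_J$ of each of them, for a small constant $\kappa$. Call the thresholds *admissible* if $F(\varepsilon_j^-)$ and $1-F(\varepsilon_j^+)$ lie in $[p_j/8,8p_j]$ for all $j\le J$. We take $p_0\le1/32$, so admissibility implies (1).

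**Proposition 5.** *If $J\ge1$ and the starting point $\mathbf w$ is close, the thresholds are admissible and $\hat r\asymp\rho_J$. If $J=0$, then (1) holds and $\sigma\le\hat r\le C(\sigma+\|\mathbf w-\mathbf u\|+\Delta)$, where $\mathbf u$ is the last target of the block.*

**Proposition 6.** *There is a constant $\gamma\in(0,1)$ with the following property. Consider an update $\mathbf w\mapsto\mathbf w^+$ whose last round has target $\mathbf u$. Suppose that $J=0$, or that $\mathbf w$ is close and the thresholds are admissible. Then*
$$\|\mathbf w^+-\mathbf u\|\le(1-\gamma)\|\mathbf w-\mathbf u\|+C\Delta+C\hat r/\sqrt M .$$

**Proposition 7.** *(a) For every $p\le1/4$ there is a density $g$ such that $\mathrm{KL}(f(\cdot-v)\,\|\,g)\le Cp(1+|v|/\rho(p))^3$ for all $v$.*

*(b) We have $\omega\asymp\rho$ on $(0,1/4]$. Moreover, $r\le C\omega(H^2(r))$ for $r\le\sigma$, and $H^2(r)\ge c$ for $r\ge\sigma$.*

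For symmetric log-concave laws, Wang and Gao (2026) proved a quantile characterization of $\omega$ of the same kind as (b).

Fix $t$ and $m$, and now write $\Delta=\Delta_t(m)$. The *error* of a point is its distance to $\mathbf u_t$. For blocks inside $[t-m,t]$, Propositions 5 and 6 hold with $\mathbf u_t$ in place of $\mathbf u$, after enlarging $C$.

Choose $C_0\ge1$ with $\rho_{j-1}\le C_0\rho_j$ for all $j$, and $\ell$ with $(1-\gamma)^\ell C_0\le1/2$. Choose $\alpha\le\kappa/(2C_0)$ so small that Proposition 5 gives $\hat r\ge\alpha\rho_J$ in both cases. Below, $M$ is sufficiently large and $\alpha'\le\kappa/2$ is sufficiently small.

*Level 0.* If $m<8b_0$, the theorem follows because all errors are at most $R$. Assume $m\ge8b_0$. A level-0 block inside the window maps error $e$ to error at most
$$(1-\gamma/2)e+C(\Delta+\sigma/\sqrt M).$$
Put $E=\Delta+Re^{-cm/D}$ with $c$ small, and iterate from an error of at most $R$. Every level-0 center held during $[t-m/2,t]$, and the starting point of its block, then has error at most
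$$C_1(E+\sigma/\sqrt M), \tag{2}$$
where $C_1$ does not depend on $M$.

The last two projections in Algorithm 2 and Proposition 5 give $\|\mathbf w_t-\mathbf u_t\|\le C(\sigma+E)$. This proves the theorem when $E>\alpha'\rho_0$.

*Higher levels.* Otherwise, let $m_j=2\sum_{i\le j}b_i\le CD/p_j$. Let $J$ be the largest index with
$$m_J\le m/2\qquad\text{and}\qquad E\le\alpha'\rho_J .$$
For $j\le J$, the current center at level $j$ descends from a level-0 center through one block at each level $1,\dots,j$. These blocks lie in $[t-m_j,t]$. By (2), the level-0 center has error at most $\alpha\rho_0$.

Suppose the block of level $i$ in this chain starts with error at most $\alpha\rho_{i-1}\le C_0\alpha\rho_i$. Any point with error at most $C_0\alpha\rho_i$ is close, so the thresholds are admissible. By Proposition 6, each update maps error $e$ to error at most
$$(1-\gamma)e+\gamma\alpha\rho_i/2.$$
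The iterates therefore stay close, and the output has error at most $\alpha\rho_i$.

By induction, every ball $\mathcal B_j$ with $j\le J$ contains $\mathbf u_t$ and has radius at most $C\rho_j$. After the projection onto $\mathcal B_J$, the error is at most $C\rho_J\le CC_0\rho_{J+1}$. The remaining projections cannot increase it.

Finally, maximality of $J$ implies $\rho_{J+1}<E/\alpha'$ or $p_{J+1}\le CD/m$. In the second case, $\rho_{J+1}\le C\omega(D/m)$ by Propositions 4 and 7. ∎

### A.1 Proof of Proposition 4

Let $\theta=\log(F/(1-F))$. Then $\theta'=1/s$, and $\theta(\xi)$ has the logistic law. Assumption 2 gives
$$|\log s(z)-\log s(z')|\le L|\theta(z)-\theta(z')|. \tag{3}$$
Since $dz=s\,d\theta$, both $\sigma$ and $\rho(1/4)$ are comparable to the value of $s$ at the median. Likewise, any two quantiles with levels in $[c,1-c]$ differ by at most $C\sigma$.

Each $z$ with $p\le F(z)\le1-p$ lies in an interval of $\theta$-length one inside this range. The interval has probability at least $cp$, and $s\asymp s(z)$ on it. Hence $I(p)\ge cp/s(z)^2$, that is,
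$$s(z)\ge c\rho(p)\qquad\text{if }p\le F(z)\le1-p. \tag{4}$$
By (3) and (4), $I(p/2)\le I(p)+Cp/\rho(p)^2\le CI(p)$. As $I$ is nonincreasing, the proposition follows. ∎

Both $|(\log F)'|$ and $|(\log(1-F))'|$ are at most $1/s$. Thus (4) has the following consequence.

**(T)** *After $F$ and $1-F$ are clipped to $[p,1-p]$, their logarithms are $C/\rho(p)$-Lipschitz on $\mathbb R$. Each function is at most $4/3$ times its clipped version.*

We also verify Assumption 2 for log-concave $f$. In that case $F$ and $1-F$ are log-concave, so $-f/(1-F)\le f'/f\le f/F$ almost everywhere. Therefore $s'=1-2F-sf'/f\in[-F,1-F]$. At a finite endpoint of the support, $s$ tends to zero because $\theta$ diverges.

### A.2 Proof of Proposition 5

*Properties of admissible thresholds.* Let $\bar B_j$ be the bins, with the outermost ones extended to infinity. For $J=0$ this means $\bar B_0=\mathbb R$.

Apply (T) with $p=p_J/16$. For a small constant $c_0$, a shift of size at most $c_0\rho_J$ changes the tail probability at each threshold by a factor of at most $5/4$. Since $p_{j-1}/10-10p_j\ge p_j$ and $1-20p_0\ge p_0$, we obtain
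$$\mathbb P(\xi+v\in B_j)\ge p_{|j|}\quad\text{for }|v|\le c_0\rho_J,\qquad \mathbb P(\xi+v\in\bar B_j)\le Cp_{|j|}e^{C|v|/\rho_J}\quad\text{for all }v. \tag{5}$$

Each bin has $\theta$-length between $c$ and $C$, and lies within bounded $\theta$-distance of the corresponding bin formed by exact quantiles. By (3), $a_j\asymp s$ on that exact bin. The exact bins partition $\{p_J\le F\le1-p_J\}$ and have probabilities $\asymp p_{|j|}$. Hence $\hat I\asymp I(p_J)$ and $\hat r\asymp\rho_J$.

*Order statistics.* Consider $k/p$ independent variables. If each is at least $z$ with probability at least $2p$, the $k$-th largest is at least $z$. If each exceeds $z$ with probability at most $p/2$, the $k$-th largest is at most $z$. By Chernoff's bound, each statement fails with probability at most $e^{-k/6}$. We treat upper thresholds; lower ones are handled in the same way.

*Case $J\ge1$.* The residuals are $\xi_i+U_i$, where $U_i=\mathbf x_i^{\mathsf T}(\mathbf u_i-\mathbf w)$. For small $\kappa\le c_0$, closeness gives
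$$\mathbb P(|U_i|\le c_0\rho_J)\ge1/2,\qquad \mathbb Ee^{C|U_i|/\rho_J}\le3.$$
By (T), a residual exceeds the upper $8p_j$-quantile of $\xi$ with probability at least $2p_j$. It exceeds the upper $(p_j/8)$-quantile with probability at most $p_j/2$. Admissibility follows.

*Case $J=0$.* Assumption 1 and Hölder's inequality give $\mathbb E(\mathbf x_i^{\mathsf T}\mathbf v)_+=\frac12\mathbb E|\mathbf x_i^{\mathsf T}\mathbf v|\ge c\|\mathbf v\|$. By the Paley–Zygmund inequality, there is $c_1=c_1(K)\le1$ such that
$$\mathbb P(\mathbf x_i^{\mathsf T}\mathbf v\ge c_1\|\mathbf v\|)\ge c_1\quad\text{for all }\mathbf v. \tag{6}$$
We fix $p_0\le\min(c_1/8,1/32)$ before all other constants.

Let $r=\|\mathbf w-\mathbf u\|$. A residual is at least $F^{-1}(3/4)+c_1(r-\Delta)_+$ with probability at least $c_1/4\ge2p_0$. Consequently,
$$B_0\supset\big[F^{-1}(1/4)-c_1(r-\Delta)_+,\ F^{-1}(3/4)+c_1(r-\Delta)_+\big]. \tag{7}$$
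A residual exceeds $F^{-1}(1-p_0/4)+C(r+\Delta)$ with probability at most $p_0/2$. Since $\hat r=a_0$, both bounds on $\hat r$ follow. ∎

### A.3 Proof of Proposition 6

Condition on the past. Put $\mathbf e=\mathbf u-\mathbf w$, $r=\|\mathbf e\|$, $U_i=\mathbf x_i^{\mathsf T}(\mathbf u_i-\mathbf w)$ and $\mathbf Y_i=\psi(\xi_i+U_i)\mathbf x_i$.

*Step 1: the mean update contracts.* Let $\mu(v)=\mathbb E\psi(\xi+v)$. Then
$$\mu'(v)=\hat I^{-1}\sum_ja_j^{-2}\,\mathbb P(\xi+v\in B_j)\ge0 .$$
For $J\ge1$, (5) gives $\mu'(v)\le Ce^{C|v|/\rho_J}$. For $J=0$, we have $\mu'\le1/p_0$. If $r\ge2\Delta$, then (5) or (7) also gives $\mu'(v)\ge1$ for $|v|\le c_1r/2$.

Because $\mathbf x_i$ is centered, $\mathbb E[\mu(\mathbf x_i^{\mathsf T}\mathbf e)\mathbf x_i]=\mathbf Q_i\mathbf e$, where
$$\mathbf Q_i=\mathbb E\Big[\mathbf x_i\mathbf x_i^{\mathsf T}\int_0^1\mu'(a\,\mathbf x_i^{\mathsf T}\mathbf e)\,da\Big].$$
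The upper bounds on $\mu'$ and Hölder's inequality give
$$0\preceq\mathbf Q_i\preceq C\mathbf I,\qquad\|\mathbb E\mathbf Y_i-\mathbf Q_i\mathbf e\|\le C\Delta .$$
If $r\ge2\Delta$, then (6) gives
$$\mathbf e^{\mathsf T}\mathbf Q_i\mathbf e=\mathbb E\big[\mathbf x_i^{\mathsf T}\mathbf e\,(\mu(\mathbf x_i^{\mathsf T}\mathbf e)-\mu(0))\big]\ge c_1^3r^2/2 .$$

Let $\mathbf Q$ be the average of the $\mathbf Q_i$, and choose $\eta$ so small that $\eta\mathbf Q\preceq\mathbf I$. Then $\|\mathbf e-\eta\mathbf Q\mathbf e\|^2\le r^2-\eta\,\mathbf e^{\mathsf T}\mathbf Q\mathbf e$. Therefore
$$\Big\|\mathbf e-\frac\eta n\sum_i\mathbb E\mathbf Y_i\Big\|\le(1-\gamma)r+C\Delta . \tag{8}$$
This also holds when $r<2\Delta$, since the left side is at most $r+C\Delta$.

*Step 2: fluctuations.* On $\bar B_j$ we have $|\psi|\le\Psi_j:=\hat I^{-1}\sum_l1/a_l$, where $l$ runs from $0$ to $j$. Observe that
$$\hat I\sqrt{p_{|j|}}\,\Psi_j=\sum_l128^{-|j-l|/2}\,\frac{\sqrt{p_{|l|}}}{a_l}.$$
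Young's convolution inequality gives
$$\sum_jp_{|j|}\Psi_j^2\le C/\hat I,\qquad\max_j\Psi_j^2\le C/(\hat Ip_J). \tag{9}$$

Let $j_i$ index the extended bin containing residual $i$. For $J\ge1$, (5) gives $\mathbb P(j_i=j)\asymp p_{|j|}$. By Bayes' rule, the law of $\mathbf x_i$ given $j_i$ has density at most $Ce^{C|U_i|/\rho_J}$ with respect to its original law. This density has bounded second moment, so by Cauchy–Schwarz $\mathbf x_i$ remains $C$-sub-Gaussian given $j_i$. For $J=0$ this is immediate, because $j_i=0$.

Write $n^{-1}\sum_i(\mathbf Y_i-\mathbb E\mathbf Y_i)=\mathbf Z'+\mathbf Z$, where
$$\mathbf Z'=\frac1n\sum_i\big(\mathbb E[\mathbf Y_i\mid j_i]-\mathbb E\mathbf Y_i\big).$$
We have $\|\mathbb E[\mathbf Y_i\mid j_i]\|\le C\Psi_{j_i}$ and $\mathbb E\Psi_{j_i}^2\le C/\hat I$. Apply (I) twice with $x=CD$, using (9) and $np_J=MD$:
$$\|\mathbf Z'\|\le C\hat r/\sqrt M,\qquad\sum_i\Psi_{j_i}^2\le Cn/\hat I. \tag{10}$$
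Given indices $(j_i)$ satisfying (10), the summands of $n\mathbf Z$ are independent, centered and $C\Psi_{j_i}$-sub-Gaussian. Thus $\mathbf Z$ is conditionally $(C\hat r/\sqrt{MD})$-sub-Gaussian.

*Step 3: side information.* Let $\mathcal S=\partial\varphi_t(\mathbf u)$, with support function $\chi$. Define
$$\mathcal T=\{\mathbf v:\|\mathbf v\|\le1,\ \chi(\mathbf v)\le\sqrt D\}.$$
For $\mathbf v\in\mathcal T$ we have $\mathbf g^{\mathsf T}\mathbf v\le\operatorname{dist}(\mathbf g,\mathcal S)+\sqrt D$. By Assumption 3 and (II), a large enough constant $A$ ensures $\sup_{\mathcal T}\eta\mathbf Z^{\mathsf T}\mathbf v\le\lambda\sqrt D$. Now
$$\operatorname{dist}(\eta\mathbf Z,\lambda\mathcal S)=\sup_{\|\mathbf v\|\le1}\big[\eta\mathbf Z^{\mathsf T}\mathbf v-\lambda\chi(\mathbf v)\big].$$
If $\sqrt D<\chi(\mathbf v)<\infty$, then $\sqrt D\,\mathbf v/\chi(\mathbf v)\in\mathcal T$, so the bracket is nonpositive. On $\mathcal T$ it is at most $2\lambda\sqrt D$, because Jensen's inequality gives $\chi(\mathbf v)\ge-\operatorname{dist}(\mathbf 0,\mathcal S)\ge-\sqrt D$.

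The proximal map is nonexpansive and sends every point of $\mathbf u+\lambda\mathcal S$ to $\mathbf u$. With (8), this yields
$$\|\mathbf w^+-\mathbf u\|\le(1-\gamma)r+C\Delta+\eta\|\mathbf Z'\|+2\lambda\sqrt D .$$
The last two terms are at most $C\hat r/\sqrt M$. ∎

### A.4 Proof of Proposition 7

*(a)* Put $r=\rho(p)$ and $\zeta=\min\{1,r^2/s^2\}$. Then $\mathbb E\zeta(\xi)\le r^2I(p)+2p=3p$. Let
$$\tilde g=f+(\zeta f)*\frac{e^{-|\cdot|/r}}{2r},\qquad g=\tilde g\Big/\!\int\tilde g .$$
The divergence is at most $3p+\mathbb E\log(f(\xi)/\tilde g(\xi+v))$. Writing $b=1+|v|/r$, we have
$$\mathbb E\min\{1,v^2/s(\xi)^2\}\le3pb^2. \tag{11}$$
Since $|(\log f)'|\le(1+L)/s$ and $s$ is $L$-Lipschitz,
$$|\log f(z')-\log f(z)|\le\frac{4L|z'-z|}{s(z)}\le2\qquad\text{if }|z'-z|\le\frac{s(z)}{2L}. \tag{12}$$

Let $G=\{s>2L|v|\}$. On $G$, use $\tilde g\ge f$, (12), and the inequality $x\le1-e^{-x}+Cx^2$ for $|x|\le2$. The contribution of $G$ is at most
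$$\mathbb P(\xi\in G)-\mathbb P(\xi\in G+v)+Cpb^2\le\mathbb P(s(\xi)\le3L|v|)+Cpb^2\le Cpb^2 .$$

For $z\notin G$ with $s(z)>0$, restrict the convolution to points within $s(z)/(2L)\le|v|$ of $z$. By (12),
$$\tilde g(z+v)\ge cf(z)\min\{s(z)/r,\ r/s(z)\}\,e^{-2|v|/r}.$$
Let $\Theta=\log((1-p)/p)$. Using $s(z)\le2L|v|$, (3) and (4), we get
$$\log\frac{f(z)}{\tilde g(z+v)}\le Cb+L(|\theta(z)|-\Theta)_+ .$$
By (11), $\mathbb P(\xi\notin G)\le Cpb^2$. Also $\mathbb E(|\theta(\xi)|-\Theta)_+\le3p$. This proves (a).

*(b)* Squared Hellinger distance is at most KL divergence. Part (a) and the triangle inequality thus give $H^2(v)\le Cp$ for all $|v|\le\rho(p)$. With Proposition 4, this gives $\omega\ge c\rho$.

For $0<r\le c_0\rho_0$, let $J$ be the largest index with $r\le c_0\rho_J$, so that $r\asymp\rho_J$. Build $\psi$ from the exact quantiles. By (5), Cauchy–Schwarz and (9),
$$r^2\le(\mu(r)-\mu(0))^2\le4H^2(r)\big(\mathbb E\psi(\xi)^2+\mathbb E\psi(\xi+r)^2\big)\le CH^2(r)\rho_J^2/p_J .$$
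Hence $H^2(r)\ge cp_J$. It follows that $r\le C\omega(H^2(r))$ in this range, and that $\omega(p)\le C\rho(p)$ for $p\le cp_0$.

For the remaining ranges, use $H^2\ge\mathrm{TV}^2/2$. Since $f\asymp1/\sigma$ between the quartiles, $H^2(r)\ge c$ for $r\ge\min(c_0\rho_0,\sigma)$. A shift by $F^{-1}(0.99)-F^{-1}(0.01)\le C\sigma$ has $H^2\ge1/4$, so $\omega(1/4)\le C\sigma$. These two bounds complete the proof. ∎

## B Proof of Theorem 2

Write $\mathfrak M=\mathfrak M(D)$ and $r_0=\sqrt{\mathfrak M/T}$. If $r_0\ge R$, the claim is trivial. Otherwise, for $r\in(r_0,R]$ we have $Tr^2>\mathfrak M$, and hence $DVr/H^2(r)\le\mathfrak M$. In particular, $DVR\le\mathfrak M$.

Let $c$ and $C\ge1$ be the constants of Theorem 1, and put
$$n(r)=\big\lceil D/H^2(r)+c^{-1}D\log(R/r)\big\rceil,\qquad e_t=\frac{\|\mathbf w_t-\mathbf u_t\|}{3C}.$$
Since $r\log(R/r)\le R$, we have $r\,n(r)\le\Gamma:=C'\mathfrak M/V$ on $(r_0,R]$, for a constant $C'$.

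Let $V_t=R+\sum_{i<t}\|\mathbf u_{i+1}-\mathbf u_i\|$ for $t\ge1$, and $V_t=0$ for $t\le0$. If $V_t-V_{t-n(r)}<r$, then $n(r)<t$, and Theorem 1 with $m=n(r)$ gives $e_t\le r$. So $r_0<r<e_t$ implies $V_{t-n(r)}\le V_t-r$.

Let $N_t(y)=\#\{i\le t:V_i>y\}$. For such $r$ and $y=V_t-r$, we get $N_t(y)\le n(r)$. Therefore
$$e_t^2\le r_0^2+2\int_0^{V_T}(V_t-y)_+\,\mathbf 1\{(V_t-y)N_t(y)\le\Gamma\}\,dy .$$
Fix $y$, and let $t^*$ be the last round with a nonzero integrand, if there is one. Because $V_t$ is nondecreasing, the integrands sum over $t$ to at most $(V_{t^*}-y)N_{t^*}(y)\le\Gamma$. Since $V_T\le2V$,
$$\sum_te_t^2\le Tr_0^2+4\Gamma V\le(1+4C')\,\mathfrak M .$$
For $\delta=1/(2T)$, the failure event adds at most $R^2\le\mathfrak M$ to the expectation. ∎

## C Proof of Theorem 3

Let $p\le1/4$ and $r\le\min\{R,C\rho(p)\}$. Take a packing $\mathcal P\subset\mathcal U$ at scale $r$, as in the definition of richness, and fix $\mathbf u^0\in\mathcal P$. Draw $\mathbf u$ uniformly from $\mathcal P$, independently of the past, and hold it for $n$ observations.

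Use $g(y-\mathbf x^{\mathsf T}\mathbf u^0)$ from Proposition 7(a) as a reference density for each label. The mutual information between $\mathbf u$ and the data is then at most
$$Cp\sum_{i=1}^n\mathbb E\big(1+|\mathbf x_i^{\mathsf T}(\mathbf u-\mathbf u^0)|/\rho(p)\big)^3\le Cnp .$$
If $n\le c_2d/p$ for a small constant $c_2$, this is at most $\frac1{20}\log|\mathcal P|$. By Fano's inequality, any decoder's error probability $P_e$ satisfies
$$\tfrac{19}{20}\log|\mathcal P|\le\mathrm{Ent}(P_e)+P_e\log(|\mathcal P|-1),$$
where $\mathrm{Ent}$ is binary entropy. As $|\mathcal P|\ge2$, this forces $P_e\ge1/4$. Every estimate $\mathbf w$ therefore satisfies
$$\mathbb P(\|\mathbf w-\mathbf u\|\ge\beta r/2)\ge1/4. \tag{13}$$

*(a)* Use the target $\mathbf u^0$ before round $t-m$, and $\mathbf u$ from then on. Apply (13) with $p=\min\{1/4,c_2d/m\}$ and $r=\min\{R,\rho(p)\}$. Propositions 4 and 7 give $\rho(p)\ge c\,\omega(d/m)$.

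*(b)* Fix $r\le\min(R,\sigma)$ and let $p=\min\{H^2(r),1/4\}$. Proposition 7(b) gives $r\le C\rho(p)$. Use $\lfloor V/r\rfloor+1$ segments of length $n=\lceil c_2d/p\rceil$, with an independent uniform target from $\mathcal P$ in each. Stop at round $T$, and keep the last target if the segments end earlier.

The path length is at most $V$, and (13) applies in at least $\min\{T,nV/r\}$ rounds. Thus
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\{Tr^2,\ dVr/H^2(r)\}. \tag{14}$$

It remains to treat $\sigma<r\le R$ when $\mathcal W$ is a ball, which we may center at the origin. Use segments of length $\lceil N/2\rceil$, with targets uniform on the sphere of radius $r/2$. Within a segment, the instances seen so far span at most $N/2$ dimensions.

Given the data, the component of the target orthogonal to this span is symmetric about zero. Its expected squared norm is at least $r^2/8$, so each such round costs at least $r^2/8$ in expectation. Since $H^2(r)\ge c$, (14) holds again.

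In each case, some deterministic path attains at least the average over the random paths. Choosing $r$ near the supremum that defines $\mathfrak M(d)$ completes the proof. ∎
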